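\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ntn}[thm]{Notation}
\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\tilde{\mathcal{O}}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{On Softly Optimal Inversion of Matrices of Sparse Polynomials\\ with Given Row Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strassen showed in 1969 that an $n\times n$ matrix can be inverted at the cost $\bigO(n^\omega)$ of matrix multiplication. For matrices of sparse multivariate polynomials, interpolation pays this cost once for every monomial of the determinant, and fraction free methods such as that analysed by Tonks pay it in operations on large polynomials. We remove this overhead. Let the exponents occurring in row $i$ lie in an arbitrary finite set $S_i$, and put $N=|S_1+\dots+S_n|$. Over a large enough field, and after a set-up phase on the exponents, a Las Vegas algorithm computes the adjugate and determinant of a non singular matrix in $\softO(n^2N+n^\omega)$ field operations. Up to logarithmic factors, $n^2N$ is the size of the output for generic coefficients. If all rows share one support, of dimension at least three, a Monte Carlo algorithm computes the determinant alone in $\softO(N)$ operations. Both results come from a reduction of sparse matrices to dense ones, obtained by rounding the exponents. Finally, under the Strong Exponential Time Hypothesis, $N$ cannot be replaced in the second result by the actual number of terms of the determinant.
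\end{abstract}

\section{Background}

Let $K$ be a field and $A$ an $n\times n$ matrix over $K[x_1,\dots,x_m]$. Polynomials are stored as lists of terms, and to \emph{invert} $A$ means to produce the pair $(\Adj(A),\Det(A))$ in this form. We are given non empty finite sets $S_1,\dots,S_n\subset\mathbb N^m$, the \emph{row supports}, such that every exponent vector occurring in row $i$ lies in $S_i$. Nothing is assumed about their structure, or about $m$. For a set $I$ of rows we write
\[
S_I=\Bigl\{\sum_{i\in I}s_i : s_i\in S_i\Bigr\},\qquad X=S_{\{1,\dots,n\}},\qquad N=|X|,\qquad L=\lceil\log_2(4nN)\rceil .
\]
Thus $N$ is the number of terms of $\Det(A)$ when the coefficients are generic. The notation $\softO$ hides a fixed power of $L$, and $2<\omega\le3$ is an exponent for matrix multiplication over $K$.

We count operations in $K$. Let $D\ge1$ bound the total degrees in the $S_i$, so that an exponent vector of the output has $b=\lceil m\log_2(2nD+1)\rceil$ bits at most. Each algorithm starts with a \emph{set-up phase} that reads only the supports. It takes $\bigO(bN)$ operations in $K$, and a number of bit operations at most $b^{\bigO(1)}$ times the bound stated for the algorithm. Random elements are drawn from a set $\Gamma\subseteq K\setminus\{0\}$ whose size is a suitable fixed power of $2nND$, and $K$ is \emph{large enough} if it contains such a set. A smaller field may be replaced by an extension of degree $\bigO(\log(2nND))$.

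\subsection{Fraction Free Inversion and Interpolation}

Inversion over a field reduces to matrix multiplication \cite{Str69,BH74}. Tonks \cite{Ton19} studied a fraction free form of this reduction, with dense matrices of sparse polynomials as the intended case, and found its cost to be governed by the growth of the intermediate polynomials. Sylvester's identity can be used to predict their common factors \cite{Bar68,Mal00}, but one is still left with about $n^\omega$ operations on large minors. Alternatively one can evaluate $A$ at $N$ points, invert at each, and interpolate \cite{KY89,vdHL13}. This takes $\softO(n^\omega N)$ operations. To our knowledge it is the best earlier bound for general supports, even for the determinant alone.

Matters are better for dense polynomials in one variable. There one can halve the size of the matrix while only doubling its degree \cite{GJV03}, and so invert in time softly linear in the size of the output \cite{JV05,ZLS15}. Tonks points to this contrast, and observes that the univariate methods have no apparent multivariate counterpart, while Kronecker substitution inflates the degrees. We show that there is nevertheless always a univariate problem of the right size hidden in the supports.

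\subsection{Results}

\begin{thm}\label{thm:inverse}
Let $K$ be large enough and $A$ non singular, with arbitrary row supports. After the set-up phase, a Las Vegas algorithm computes $\Adj(A)$ and $\Det(A)$ in an expected $\softO(n^2N+n^\omega)$ operations.
\end{thm}

\begin{thm}\label{thm:det}
Let $K$ be large enough, and let $S_1=\dots=S_n=S$. If the affine hull of $S$ has dimension at least $3$, then after the set-up phase a Monte Carlo algorithm computes $\Det(A)$ in $\softO(N)$ operations, with error probability at most $1/4$. If the dimension is $r\in\{1,2\}$, the cost is $\softO(n^{\omega-r}N)$.
\end{thm}

Neither theorem assumes that the coefficients are generic.

\begin{remark}\rm
The bounds $n^2N$ and $N$ are optimal up to logarithmic factors, for every choice of supports. For the determinant this is clear. For generic coefficients, a cofactor omitting row $i$ has $N_i=|S_{\{1,\dots,n\}\setminus\{i\}}|$ terms, and $\prod_iN_i\ge N^{n-1}$ by \cite[Theorem 1.2]{GMR10}. So $\Adj(A)$ has at least $n^2N^{1-1/n}$ terms, which is at least $n^2N/2$ if $n\ge L$. If $n<L$, the determinant alone has $n^2N/L^2$ terms or more. The term $n^\omega$ pays for inverting one constant matrix. It is absorbed as soon as every $S_i$ has two elements, since then $N>n$.
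\end{remark}

\subsection{Known Tools}

Besides fast dense polynomial arithmetic and the Schwartz--Zippel lemma, we use the following. For $\alpha\in K^m$, we write $\alpha^u$ for the value of $x^u$ at $\alpha$, and $\alpha^{[j]}$ for the point $(\alpha_1^j,\dots,\alpha_m^j)$. In this list $\softO$ hides logarithms of its argument.

\begin{itemize}
\item[(T1)] A sumset $Y+Y'$ of vectors of $\bigO(b)$ bits can be computed in $|Y+Y'|\,b^{\bigO(1)}$ bit operations \cite[Theorem 1]{BFN22}.
\item[(T2)] Suppose the $\alpha^u$, $u\in Y$, are known, distinct and non zero. A polynomial supported on $Y$ can be evaluated at $\alpha^{[1]},\dots,\alpha^{[M]}$ in $\softO(|Y|+M)$ operations. If $M\ge|Y|$ it can be recovered from these values at the same cost \cite{KY89,vdHL13}.
\item[(T3)] The adjugate and determinant of a non singular $k\times k$ matrix over $K[t]$, whose row degrees sum to at most $\kappa$ with $\kappa\ge k$, can be computed in $\softO(k^2\kappa)$ operations \cite{ZLS15,LNZ17}.
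\item[(T4)] Given distinct $a_1,\dots,a_e\in K$ and $F_1,\dots,F_e\in K^{k\times k}$, a row reduced basis of the module of rows $[p\ q]\in K[t]^{2k}$ with $p(a_j)F_j=q(a_j)$ for all $j$ can be computed in $\softO(k^\omega e)$ operations \cite{JNSV17}. Over a field of size polynomial in $ke$, the Smith form of a non singular $k\times k$ matrix of degree $e$ can be computed in the same expected time \cite{Sto03}.
\item[(T5)] (Shearer's inequality \cite{CGFS86}.) Let $T$ be a finite set of tuples, and $J$ a random set of coordinates that contains each coordinate with probability at least $\mu$. If the projection of $T$ on $J$ always has at most $N$ elements, then $|T|^\mu\le N$.
\end{itemize}

\section{Analysis of the Exponents}

We divide each row by a monomial so that $0\in S_i$, allowing negative exponents from now on. This changes the output only by known monomial factors, and ensures that $S_I\subseteq X$ for all $I$.

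The plan is to replace each monomial $x^s$ of $A$ by $x^st^{\lambda(s)}$, with $t$ a new variable and $\lambda(s)$ an integer. We then evaluate $x$ but keep $t$, which leaves dense univariate problems. If their determinants have degree $\Delta$, and no coefficient of a power of $t$ has more than $M$ terms in $x$, we need $M$ evaluations and hope to pay $n^2\Delta$ for each. So we want $\lambda$ with $\Delta$ large and $M\Delta=\softO(N)$. For Theorem~\ref{thm:det} we want the same with three new variables.

\subsection{Weights of Rows}

We first measure how many times the monomials of a row can be imitated by other rows.

\begin{defn}
A \emph{weighting} consists of disjoint sets of rows $G_1,\dots,G_g$, with $g\le n$, and integer \emph{weights} $1\le p_i\le g$, such that $\sum_i1/p_i\le L^2$ and
\[
S_i\subseteq S_{G_j}-S_{G_j}\qquad\text{whenever } j\le p_i .
\]
\end{defn}

If all the supports are equal, we take $G_j=\{j\}$ and $p_i=n$. In general we peel off groups greedily, much as Nagamochi and Ibaraki \cite{NI92} peel forests off a graph.

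\begin{thm}\label{thm:weights}
A weighting in which at most $L$ rows have any one weight can be found in $n^2Nb^{\bigO(1)}$ bit operations.
\end{thm}

\begin{proof}
Start a group $G$ with any unused row. Pass once through the other unused rows, adding row $i$ to $G$ if $|S_G+S_i|\ge2|S_G|$. Repeat until all rows are used, and let $p_i$ be the index of the group containing $i$. This takes at most $n^2$ applications of (T1). A group has at most $1+\log_2N\le L$ rows, so $\sum1/p_i\le L(1+\ln n)\le L^2$.

If $j=p_i$ then $S_i\subseteq S_{G_j}\subseteq S_{G_j}-S_{G_j}$. If $j<p_i$, row $i$ was refused by $G_j$, so $|Y+S_i|<2|Y|$ for some $Y\subseteq S_{G_j}$. For $s\in S_i$, the subsets $Y$ and $Y+s$ of $Y+S_i$ must then meet, and so $s\in Y-Y$.
\end{proof}

\begin{defn}
A \emph{progression} is a set $W=\sum_k\{0,w_k,2w_k,\dots,m_kw_k\}$ with $w_k\in S_{i_k}$, repetitions being allowed. Its \emph{load} is $\sum_km_k/p_{i_k}$.
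\end{defn}

\begin{thm}\label{thm:load}
If $W$ has load at most $1/(4L)$, then $|X+W|\le2N$. In particular $|W|\le2N$.
\end{thm}

\begin{proof}
Put $\delta=1/(4L)$. Write $W=\sum_e\{0,w_e\}$, numbered so that the weights $p(1)\le p(2)\le\cdots$ of the $w_e$ do not decrease. Then $e/p(e)\le\sum_{e'}1/p(e')\le\delta$. For $e=1,2,\dots$ choose $j_e$ uniformly among the indices in $\{1,\dots,p(e)\}$ not chosen before. There are at least $p(e)/2$ of these. Let $R=\bigcup_eG_{j_e}$, and let $R^c$ be the remaining rows. Each row lies in $R$ with probability at most $\sum_e2/p(e)\le2\delta$.

Since $j_e\le p(e)$, the set $S_{G_{j_e}}$ contains a translate of $\{0,w_e\}$. Hence $S_R$ contains a translate of $W$, and $|S_{R^c}+W|\le N$ for every outcome.

We now use the lexicographic argument of \cite{GMR10} (see also \cite{MMT12}). Order each of $S_1,\dots,S_n,W$. For each element of $X+W$, take the lexicographically first tuple of $S_1\times\dots\times S_n\times W$ with that sum, and let $T$ be the set of these tuples. On any set of coordinates, distinct projections of members of $T$ have distinct sums. Otherwise we could substitute the smaller projection into the tuple having the larger one, and obtain an earlier tuple with the same sum. So the projection of $T$ on $R^c$ together with the last coordinate has at most $N$ elements. By (T5), $|T|^{1-2\delta}\le N$, whence $|X+W|=|T|\le N^{1+4\delta}\le2N$.
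\end{proof}

\subsection{Rounding the Exponents}\label{sect:rounding}

Fix a weighting, an integer $1\le r\le3$, and a set $I$ of rows whose supports together span a space of dimension at least $r$. An \emph{element} will mean a vector $s\in S_i$ with $i\in I$, carrying the weight $p_i$.

Let $\pi$ be a projection on $r$ coordinates under which the elements span $\mathbb Q^r$. Among the vectors $p_i\pi(s)$, choose a basis in which all of them have coordinates in $[-2,2]$. As in \cite{AK08}, this is found by starting from any basis and swapping in a vector that has a larger coordinate. Each swap doubles the absolute value of an integer determinant of $\bigO(b)$ bits, so there are $\bigO(b)$ swaps.

\begin{ntn}
The chosen basis is $q_1\pi(a_1),\dots,q_r\pi(a_r)$, where the element $a_l$ has weight $q_l$. For $u\in\ZZ^m$, let $c(u)\in\mathbb Q^r$ be the coordinates of $\pi(u)$ in the basis $\pi(a_1),\dots,\pi(a_r)$. The \emph{defect} of $z\in\ZZ^r$ at $s\in S_i$ is $p_i\|z\cdot c(s)\|$, where $\|\cdot\|$ is the distance to the nearest integer. We put
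\[
\tau=8L^3,\qquad \tau'=4L\tau,\qquad E=L^2\tau'.
\]
\end{ntn}

The map $c$ is linear, $c(a_l)$ is the $l$th unit vector, and
\begin{equation}\label{eqn:coords}
|c(s)_l|\le2q_l/p_i\qquad(s\in S_i,\ i\in I).
\end{equation}
Algorithm~\ref{alg:round} looks for the first vectors $z$ whose defects are all small. It cannot afford to test every candidate against every element, so it keeps a short list of elements that have refuted earlier candidates.

\begin{algorithm}[H]
\caption{Search for nearly integral linear forms on the supports.}\label{alg:round}
\begin{algorithmic}
\STATE \textbf{Output:} a lower triangular $Z\in\ZZ^{r\times r}$ with positive diagonal $h_1,\dots,h_r$.
\STATE Start with an empty list of \emph{witnesses}.
\FOR{$l=1,\dots,r$}
\FOR{$h=1,2,\dots$ and all $z=(z_1,\dots,z_{l-1},h,0,\dots,0)$ with $|z_j|<h_j$ for $j<l$}
\IF{$z$ has defect $>\tau$ at some witness}
\STATE reject $z$
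\ELSIF{$z$ has defect $>\tau'$ at some element}
\STATE add one such element to the witnesses, and reject $z$
\ELSE
\STATE make $z$ row $l$ of $Z$, set $h_l\leftarrow h$, and go to the next $l$
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The search ends, because a suitable multiple of a unit vector has all defects zero.

\begin{thm}\label{thm:witness}
Algorithm~\ref{alg:round} collects fewer than $L$ witnesses.
\end{thm}

\begin{proof}
Suppose it collects $w_1,\dots,w_L$, of weights $p(1),\dots,p(L)$, where $w_e$ was added on rejecting $z^{(e)}$. Put $\phi_e=\|z^{(e)}\cdot c(w_e)\|$, so that $\tau'/p(e)<\phi_e\le1/2$, and put $m_e=\lceil1/(4\phi_e)\rceil$. Then $m_e\phi_e\in[1/4,3/4]$, which gives
\[
\|z^{(e)}\cdot c(m_ew_e)\|\ge1/4\qquad\text{and}\qquad m_e<p(e)/\tau'.
\]
For $e'<e$, the candidate $z^{(e)}$ had defect at most $\tau$ at $w_{e'}$, so $\|z^{(e)}\cdot c(m_{e'}w_{e'})\|<\tau/\tau'=1/(4L)$.

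It follows that the $2^L$ subset sums of the $m_ew_e$ are distinct. Indeed, if $e$ is the last index at which two subsets differ, then $z^{(e)}\cdot c$ takes a non integer value on the difference of their sums. But these sums lie in a progression of load less than $L/\tau'\le1/(4L)$. Theorem~\ref{thm:load} gives $2^L\le2N$, which is false.
\end{proof}

\subsection{Sizes of the Coefficients after Rounding}

\begin{ntn}
Let $\lambda(s)\in\ZZ^r$ be $Zc(s)$ with each coordinate rounded to a nearest integer. For $v\in\ZZ^r$ put
\[
X_v=\{u\in X:\ |Zc(u)-v|_\infty\le E\},\qquad M=\max_v|X_v|,\qquad H=h_1\cdots h_r .
\]
\end{ntn}

The following is the reduction on which both main theorems rest.

\begin{thm}\label{thm:fibres}
If $s_i\in S_i$ for $i\in I$, then $\sum s_i\in X_v$ for $v=\sum\lambda(s_i)$. Moreover $H\le4N$, and
\[
M\cdot H\,q_1\cdots q_r=\bigO(L^{9r}N).
\]
\end{thm}

\begin{proof}
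Rounding moves $Zc(s_i)$ by at most $\tau'/p_i$ in each coordinate, and $\sum\tau'/p_i\le E$. This proves the first claim.

For the rest we build a random point of a progression of small load whose image under $c$ is well spread. For each witness $w$, of weight $p$, take $2L$ independent integers uniform in $\{0,\dots,\lceil p/\tau\rceil-1\}$, and multiply $w$ by their sum. Let $\xi$ be the sum of these multiples over all witnesses. Let $\zeta=\xi+\sum_l j_la_l$, with the $j_l$ independent and uniform in $\{0,\dots,\lceil q_l/\tau\rceil-1\}$. By Theorem~\ref{thm:witness}, $\xi$ and $\zeta$ lie in a progression $W$ of load at most $(2L(L-1)+3)/\tau\le1/(4L)$. So $|X+W|\le2N$.

Let $z\ne0$ be an integer vector with $|z_l|<h_l$ for all $l$. One of $\pm z$ was rejected, so $\|z\cdot c(w)\|>\tau/p$ for some witness $w$ of weight $p$. The mean of $\exp(2\pi\mathrm i\,j\phi)$ over $k$ consecutive integers $j$ has modulus at most $1/(2k\|\phi\|)$. Applying this to the $2L$ integers attached to $w$ gives
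\begin{equation}\label{eqn:fourier}
\bigl|\mathbb E\exp(2\pi\mathrm i\,z\cdot c(\xi))\bigr|\le4^{-L}.
\end{equation}
Take integers $1\le h'_l\le h_l$ with product $H'\le4^L$, and consider the Fej\'er kernel
\[
\Phi(y)=\prod_{l=1}^r\ \sum_{|z_l|<h'_l}\Bigl(1-\frac{|z_l|}{h'_l}\Bigr)\exp(2\pi\mathrm i\,z_ly_l).
\]
It is non negative, its coefficients sum to $\Phi(0)=H'$, and $\Phi(y)\ge H'/3^r$ if $\|y_l\|\le1/(2h'_l)$ for all $l$. By \eqref{eqn:fourier}, for every $y\in\mathbb R^r$,
\begin{equation}\label{eqn:fejer}
\mathbb E\,\Phi(c(\xi)-y)\le1+4^{-L}H'\le2 .
\end{equation}
Some value $y$ of $c(\xi)$ has probability at least $1/(2N)$, so \eqref{eqn:fejer} gives $H'\le4N$. If $H>4^L$, lowering the $h_l$ one unit at a time would produce a product $H'$ with $4^L/2<H'\le4^L$, and this exceeds $4N$. Hence $H\le4^L$, we may take $h'_l=h_l$, and $H\le4N$.

Call a half open box with sides $1/h_1,\dots,1/h_r$ a \emph{cell}. For $c(\zeta)=c(\xi)+(j_1,\dots,j_r)$ to lie in a given cell, $c(\xi)$ must lie in it modulo $\ZZ^r$. By \eqref{eqn:fejer} this has probability at most $2\cdot3^r/H$. Given $\xi$, at most one value of $(j_1,\dots,j_r)$ will do. So $c(\zeta)$ lies in any given cell with probability at most
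\[
\varepsilon=\frac{2(3\tau)^r}{H\,q_1\cdots q_r}.
\]

Now $Z=Z_0\diag(h_1,\dots,h_r)$, where $Z_0$ is unit triangular with entries in $[-1,1]$. As $r\le3$, it follows that
\begin{equation}\label{eqn:zinv}
|(Z^{-1}y)_l|\le4|y|_\infty/h_l\qquad(y\in\mathbb R^r).
\end{equation}
Thus $c(X_v)$ lies in a box with sides $8E/h_l$, and any such box is covered by $(8E+1)^r$ cells. Let $X_v$ be non empty, and let $u$ be uniform in $X_v$, independent of $\zeta$. Since $u+\zeta\in X+W$, it takes some value $y$ with probability at least $1/(2N)$. Therefore
\[
\frac1{2N}\le\Pr[u+\zeta=y]=\frac{\Pr[\zeta\in y-X_v]}{|X_v|}\le\frac{(8E+1)^r\varepsilon}{|X_v|}.
\]
Since $\tau E=\bigO(L^9)$, this is the required bound.
\end{proof}

\begin{remark}\label{rmk:setup}\rm
All of this is cheap to compute. Algorithm~\ref{alg:round} meets at most $7H\le28N$ candidates, tests each against fewer than $L$ witnesses, and scans all the elements at most $L+3$ times. There are at most $nN$ elements, or at most $N$ distinct ones for a common support. Each $u\in X$ lies in at most $(2E+1)^r$ of the $X_v$. The set $X$ is found by (T1), using repeated doubling for a common support. So $\lambda$ and the lists $X_v$ take $nNb^{\bigO(1)}$ bit operations, or $Nb^{\bigO(1)}$ for a common support.
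\end{remark}

\begin{remark}\rm
For an example, take $m=r=1$ and the common support $\{0,1,D\}$, with $n$ large. If $D>n$ then $N$ is about $n^2/2$, however large $D$ is. The search accepts $h_1=1$, and the monomials become $1,x,x^Dt$. If instead $D=\lfloor\sqrt n\rfloor$, that substitution would turn about $nD$ terms into about $n^2/2$. Now the search rejects every $h<D$, and the monomials become $1,xt,x^Dt^D$.
\end{remark}

\section{Inversion}

Take $r=1$ in Section~\ref{sect:rounding}, and put $\Delta=h_1q_1$. Rounding to a nearest integer at most doubles an absolute value. So \eqref{eqn:coords} and Theorem~\ref{thm:fibres} give
\begin{equation}\label{eqn:one}
|\lambda(s)|\le4\Delta/p_i\quad(s\in S_i,\ i\in I),\qquad M\Delta=\softO(N),\qquad\Delta\ge\min_{i\in I}p_i .
\end{equation}
If $\Delta\ge n$, as for a common support, we can finish with $M$ applications of (T3). In general $\Delta$ may be small, and even $M$ inversions of constant matrices are then too expensive. But in that case few rows involve $t$, and the others can be dealt with by one recursive call shared by all $M$ evaluations.

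\subsection{Changing a Few Rows}

\begin{thm}\label{thm:update}
Let $C\in K^{n\times n}$ have known inverse and determinant. Let $B\in K[t]^{n\times n}$ agree with $C$ outside a given set of $\rho\ge1$ rows, whose degrees sum to at most $\kappa$ with $\kappa\ge\rho$. In $\softO(n^2\kappa)$ operations we can either compute $\Adj(B)$ and $\Det(B)$, or find that $B(1)$ is singular.
\end{thm}

\begin{proof}
We may suppose these are the first $\rho$ rows. In $\bigO(n^2\kappa)$ operations compute
\[
BC^{-1}=\begin{pmatrix}P&Q\\0&I\end{pmatrix},
\]
with $P$ of size $\rho$, and test whether $P(1)$, and hence $B(1)$, is singular. Suppose not. Write $C^{-1}=[U\ \ U']$, where $U$ has $\rho$ columns, and put $V=[I\ \ {-Q}]$. Then $B^{-1}=UP^{-1}V+[0\ \ U']$, so
\[
\Det(B)=\Det(C)\Det(P),\qquad\Adj(B)=\Det(C)\bigl(U\Adj(P)V+\Det(P)\,[0\ \ U']\bigr).
\]
Cut $U$ and $V$ into square blocks $U_i$ and $V_j$ of size $\rho$, padding with zeros. The matrix
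\[
\begin{pmatrix}I&U_i&0\\0&P&V_j\\0&0&I\end{pmatrix}
\]
has determinant $\Det(P)$, and the top right block of its adjugate is $U_i\Adj(P)V_j$. Its row degrees sum to at most $\kappa$. By (T3), each of the $\lceil n/\rho\rceil^2$ blocks costs $\softO(\rho^2\kappa)$.
\end{proof}

\subsection{The Algorithm}

Use the weighting of Theorem~\ref{thm:weights}. Draw $\alpha,\beta\in\Gamma^m$ at random, and tabulate $\alpha^u$ and $\beta^u$ for $u\in X$. Check that the $\alpha^u$ are distinct and that $A(\beta)$ is non singular, and report failure if not. Let $A_k$ be $A$ with every row of weight less than $k$ replaced by its value at $\beta$. Thus $A_1=A$ and $A_k(\beta)=A(\beta)$, and all minors of $A_k$ are supported on $X$.

\begin{algorithm}[H]
\caption{Inversion of $A_k$. The call Invert$(1)$ inverts $A$.}\label{alg:invert}
\begin{algorithmic}
\STATE \textbf{Output:} $(\Adj(A_k),\Det(A_k))$, or failure.
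\STATE \textbf{begin algorithm} Invert$(k)$
\STATE $I\leftarrow\{i:p_i\ge k\}$
\IF{$S_i=\{0\}$ for all $i\in I$}
\STATE return the adjugate and determinant of the constant matrix $A_k$
\ENDIF
\STATE Take $\lambda,\Delta,M,X_v$ for the rows $I$, with $r=1$, and set $k'\leftarrow4\Delta+1$
\STATE $\tilde A(x,t)\leftarrow A_k$ with each $x^s$ in the rows $I$ replaced by $x^st^{\lambda(s)}$
\STATE Evaluate the result of Invert$(k')$ at $\alpha^{[1]},\dots,\alpha^{[M]}$
\FOR{$j=1,\dots,M$}
\STATE $C\leftarrow A_{k'}(\alpha^{[j]})$, $B\leftarrow\tilde A(\alpha^{[j]},t)$
\STATE Invert $B$ by Theorem~\ref{thm:update}, reporting failure if $C$ or $B(1)$ is singular
\ENDFOR
\STATE For each $v$, interpolate on $X_v$ the coefficients of $t^v$ in $\Adj(\tilde A)$ and $\Det(\tilde A)$
\STATE Return $(\Adj(\tilde A),\Det(\tilde A))$ at $t=1$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
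By \eqref{eqn:one}, $\lambda$ vanishes on the rows of weight at least $k'$. So $\tilde A$ agrees with $A_{k'}$ outside the rows with $k\le p_i\le4\Delta$. There are at most $4\Delta L$ of these. Multiplying each such row $i$ by $t^{\lfloor4\Delta/p_i\rfloor}$ clears the negative powers of $t$, and changes the output only by known powers of $t$. The degrees then sum to at most $\sum8\Delta/p_i\le8\Delta L^2$. The recursive call supplies $C^{-1}$ and $\Det(C)$, so Theorem~\ref{thm:update} applies with $\kappa=8\Delta L^2$.

By Theorem~\ref{thm:fibres}, and since $\lambda(0)=0$, the coefficient of $t^v$ in any minor of $\tilde A$ is supported on $X_v$. It is zero unless $|v|\le4\Delta L^2$. As $|X_v|\le M$, the interpolation is valid. As $\tilde A(x,1)=A_k$, any output is correct.

We turn to the cost of one call. Evaluating the recursive result takes $\softO(n^2N)$ operations by (T2). Each entry of $\tilde A$ or of the output consists of $\softO(\Delta)$ coefficients of at most $M$ terms each, so evaluating the former and interpolating the latter take $\softO(n^2M\Delta)$. The loop takes the same. By \eqref{eqn:one} the total is $\softO(n^2N)$. Since $k'>4k$ and the weights are at most $n$, there are $\bigO(\log(2n))$ calls. The last one, and the initial test of $A(\beta)$, add $\bigO(n^\omega+n^2N)$. The successive values of $k$ depend only on the supports, so Theorem~\ref{thm:weights} and Remark~\ref{rmk:setup} account for the set-up phase.

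Finally, $A(\beta)$ is singular with probability at most $nD/|\Gamma|$. Otherwise all the $\Det(A_k)$ are non zero, and there are at most $n+1$ of them. Failure then requires $\alpha$ to be a zero of some $x^u-x^{u'}$ with $u\ne u'$ in $X$, or of some $\Det(A_k)(x_1^j,\dots,x_m^j)$ with $j\le N$. After clearing monomials, the product of these has degree at most $(n+2)nN^2D$. So for $\Gamma$ large enough a trial succeeds with probability at least $1/2$, and we repeat until one does.
\end{proof}

\section{Determinants}

For Theorem~\ref{thm:det} we need a dense subroutine in up to three variables. We adapt the method of \cite{GJV03} in the form given by Villard \cite{Vil26}, in which nested projections of the inverse are extended and then halved. We work with values on a grid in place of power series, and we must allow for matrices with many invariant factors. The method is not ours, but we prove the version needed here in full.

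\subsection{Projections in One Variable}

The next statement is of a kind familiar from control theory \cite{Ros70} and block Krylov methods \cite{KV04}. Invariant factors are numbered so that $\sigma_{i+1}\mid\sigma_i$.

\begin{thm}\label{thm:project}
Let $B\in K[t]^{n\times n}$ have degree $d\ge1$, non singular leading coefficient, and invariant factors $\sigma_1,\dots,\sigma_n$. Let $\nu=nd$ and $k\mid n$. Let $U\in K[t]^{k\times n}$ and $V\in K[t]^{n\times k}$ have degree less than $d$, and put $F=UB^{-1}V$. Unless the coefficients of $U,V$ are a zero of a certain non zero polynomial of degree at most $4\nu$, the following hold.
\begin{itemize}
\item[(a)] $P_1F=Q_1$ and $FP_2=Q_2$ for some polynomial matrices of size $k$ and degree at most $5\nu/k$, with $P_1,P_2$ non singular.
\item[(b)] The module $K[t]^k/\{p: pF\text{ is polynomial}\}$ has invariant factors $\sigma_1,\dots,\sigma_k$.
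\end{itemize}
\end{thm}

\begin{proof}
The rows of degree less than $d$ represent the elements of $\mathcal M=K[t]^n/K[t]^nB$ bijectively. Write $\mathcal M=\bigoplus K[t]g_i$, where $g_i$ has annihilator $\sigma_i$. Put $n_i=\deg\sigma_i$ and $\nu_k=n_1+\dots+n_k\le\nu$. A subquotient of $\mathcal M$ generated by $k$ elements has invariant factors dividing $\sigma_1,\dots,\sigma_k$ respectively. So its dimension is at most $\nu_k$, and in case of equality it has exactly these invariant factors.

(a) Put $\eta=2\nu/k$. We first find $u_1,\dots,u_k\in\mathcal M$ such that the $t^au_i$ with $a<2\eta$ span a space of dimension $\nu_k$. Call $i\le k$ \emph{large} if $n_i>\eta$, and \emph{small} otherwise. At least $k/2$ indices are small. There are at most $\nu/\eta=k/2$ pairs $(i,j)$ with $i$ large and $2\le j<n_i/\eta$. Give each pair its own small index $i'$, and put $u_{i'}=g_{i'}+t^{j\eta-n_{i'}}g_i$. For all other indices put $u_i=g_i$. For $0\le a<\eta$, the vector $t^a\sigma_{i'}u_{i'}$ lies in the span, and equals $g_i$ times a polynomial of degree $j\eta+a$. So for large $i$, the span contains multiples of $g_i$ by polynomials of every degree below $n_i$, and hence all of $K[t]g_i$. It then contains $K[t]g_{i'}$ for every small $i'$ too.

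Thus a certain minor of size $\nu_k$ is a non zero polynomial in the coefficients of $U$. Where it does not vanish, the $t^au_i$ with $a<2\eta$ formed from the rows $u_i$ of $U$ span the whole submodule that these rows generate. Expressing each $t^{2\eta}u_i$ in terms of them gives $P_1U=YB$, with $P_1$ monic of degree $2\eta$ and $\deg Y<2\eta$. So $P_1F=YV$ has degree at most $2\eta+d\le5\nu/k$. The transposed argument gives $P_2$.

(b) This module is a quotient of the submodule generated by the rows of $U$. Its dimension is the rank of the $K$-linear map sending $p$ to the negative power part of the expansion of $pF$ at infinity. The entries of the matrix of this map are bilinear in $U$ and $V$. Write $B=T\diag(\sigma_1,\dots,\sigma_n)T'$ with $T,T'$ unimodular. Take for $U$ the first $k$ rows of $T'$, and for $V$ the first $k$ columns of $T$, both reduced modulo $B$. Then $F$ is $\diag(1/\sigma_1,\dots,1/\sigma_k)$ plus a polynomial matrix, and the rank is $\nu_k$. So some minor of size $\nu_k$ is a non zero polynomial of degree at most $2\nu$, and (b) holds where it does not vanish.

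The product of the three minors has degree at most $4\nu$.
\end{proof}

\begin{thm}\label{thm:line}
Suppose (a) and (b) hold, and we know $F$ at $11\nu/k$ distinct points where $B$ is non singular. In an expected $\softO(k^\omega\cdot\nu/k)$ operations we can compute $\sigma_1,\dots,\sigma_k$, and the values of $F$ at as many further points where $B$ is non singular.
\end{thm}

\begin{proof}
Let $\mathcal R'$ be the module of (T4) for the given values. It contains $\mathcal R=\{[p\ q]:pF=q\}$, which has rank $k$. Suppose $[p\ q]\in\mathcal R'$ has degree at most $5\nu/k$. Then $(pF-q)P_2=pQ_2-qP_2$ has degree at most $10\nu/k$ and vanishes at all the given points, so $[p\ q]\in\mathcal R$.

Compute a row reduced basis of $\mathcal R'$, and let $[P\ Q]$ consist of its rows of degree at most $5\nu/k$. These lie in $\mathcal R$, and by reducedness they generate the rows of $[P_1\ Q_1]$. So there are exactly $k$ of them. Being part of a basis of $\mathcal R'$, they form a basis of $\mathcal R$. By (b), the Smith form of $P$ gives $\sigma_1,\dots,\sigma_k$. In particular $\Det(P)$ divides $\Det(B)$, so $F(a)=P(a)^{-1}Q(a)$ at each further point $a$. The cost is that of (T4) and of multipoint evaluation.
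\end{proof}

\subsection{Dense Matrices in at most Three Variables}

\begin{thm}\label{thm:dense}
Let $r\le3$, and let $B\in K[t_1,\dots,t_r]^{n\times n}$ have degree at most $d_l$ in $t_l$, where $d_l\ge1$. Put $\Pi=d_1\cdots d_r$. Then $\Det(B)$ can be computed in an expected $(n^\omega+n^r)\Pi$ operations, up to a power of $\log(2n\Pi)$, with error probability at most $(2n\Pi)^{\bigO(1)}/|\Gamma|$.
\end{thm}

\begin{proof}
Pad with an identity block so that $n$ is a power of $2$. Draw $\gamma\in\Gamma^r$, and return $0$ if $B(\gamma)$ is singular. Otherwise replace $B$ by $t_1^{d_1}\cdots t_r^{d_r}B(\gamma_1+1/t_1,\dots,\gamma_r+1/t_r)$, whose coefficient of $t_1^{d_1}\cdots t_r^{d_r}$ is non singular. This substitution, and its reversal on the determinant, take softly linear time.

Let $D_j$ be the gcd of the minors of $B$ of size $j$, with $D_0=1$, and put $\sigma_i=D_{n-i+1}/D_{n-i}$. The Smith forms of $B$ over the localisations at irreducible polynomials show that $\sigma_{i+1}\mid\sigma_i$. The product of the $\sigma_i$ is $\Det(B)$ up to a constant. Hence $\sigma_i$ has degree at most $nd_l/i$ in $t_l$.

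Draw $n\times n$ matrices $U,V$ of degree less than $d_l$ in each $t_l$, with coefficients from $\Gamma$. For $k=n,n/2,\dots,1$, let $F_k$ be the leading block of size $k$ of $UB^{-1}V$. Draw a list of $11nd_l$ abscissae for each $t_l$, and let $\Omega_k$ be the grid formed from the first $11nd_l/k$ of each list. We require that the abscissae in each list are distinct, and that $B$ is non singular on $\Omega_1$. We also require the following on every line through a point of $\Omega_1$ parallel to an axis $t_l$:
\begin{itemize}
\item[(i)] the coefficient of $t_l^{d_l}$ in $B$ is non singular;
\item[(ii)] the $\sigma_i$ restrict to the invariant factors of $B$ on the line, up to constants;
\item[(iii)] each $F_k$ satisfies (a) and (b) of Theorem~\ref{thm:project}.
\end{itemize}
Condition (i) asks for a non zero polynomial in the other variables not to vanish. So does (ii). Indeed, the minors of size $j$ divided by $D_j$ have no common factor, so over $\overline K$ two linear combinations of them are coprime. Eliminating $t_l$ from these gives a non zero polynomial of degree $(2n\Pi)^{\bigO(1)}$, and where it does not vanish the gcd of the restricted minors is the restriction of $D_j$. For (iii), fix the line and all coefficients of $U,V$ other than those of the pure powers of $t_l$. The coefficients of the restrictions of $U,V$ are then independent and uniform on translates of $\Gamma$, and Theorem~\ref{thm:project} applies. The Schwartz--Zippel lemma and a union bound give the stated error probability. We assume from now on that all the requirements hold.

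Compute $F_n$ on $\Omega_n$ directly, at cost $\softO(n^\omega\Pi)$. Suppose we know $F_k$ on $\Omega_k$. On each line of $\Omega_k$, Theorem~\ref{thm:line} gives the $\sigma_i$ with $k/2<i\le k$ up to constants, and so gives the ratios of their values along the line. These values are non zero. Every point of $\Omega_k$ is joined to the first point $o$ of the grid by at most $r$ such lines, so we obtain $\sigma_i/\sigma_i(o)$ on all of $\Omega_k$. Its degree in $t_l$ is less than $2nd_l/k$, so we can interpolate it.

If $k>1$, we then double the grid in each direction in turn, applying Theorem~\ref{thm:line} to every line of the current grid in that direction. This gives $F_k$ on $\Omega_{k/2}$, and we keep its block $F_{k/2}$. The work at level $k$ is
\[
\softO(k^\omega|\Omega_k|)=\softO(k^{\omega-r}n^r\Pi)\subseteq\softO((n^\omega+n^r)\Pi).
\]
Finally $\Det(B)=\Det(B(o))\prod_i\sigma_i/\sigma_i(o)$. We form this product by a balanced tree. The dense sizes on one level of the tree sum to at most $\prod_l(nd_l+n)$, so this costs $\softO(n^r\Pi)$.
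\end{proof}

\subsection{A Common Support}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $r$ be the smaller of $3$ and the dimension of $S$. Apply Section~\ref{sect:rounding} to all the rows, with all weights equal to $n$. Theorem~\ref{thm:fibres} gives $n^rHM=\softO(N)$. By \eqref{eqn:coords} and \eqref{eqn:zinv}, $\lambda(S)\subseteq Z[-4,4]^r$.

Lattice reduction \cite{LLL82} gives a unimodular integer matrix $Y$ such that the product of the norms of the rows of $YZ$ is $\bigO(\Det(Z))=\bigO(H)$. Let $d_l$ be four times the $1$-norm of row $l$ of $YZ$, and put $d=(d_1,\dots,d_r)$. Form $\tilde A(x,t)$ from $A$ by replacing each $x^s$ by $x^st^{Y\lambda(s)+d}$, where $t=(t_1,\dots,t_r)$. This is a polynomial in $t$, of degree at most $2d_l$ in $t_l$, and $\prod d_l=\bigO(H)$.

By Theorem~\ref{thm:fibres}, the coefficient of $t^{Yv+nd}$ in $\Det(\tilde A)$ is supported on $X_v$, as is the coefficient of $t^{Yv+d}$ in any entry. Draw $\alpha\in\Gamma^m$, so that the $\alpha^u$, $u\in X$, are distinct with high probability. By (T2), the matrices $\tilde A(\alpha^{[j]},t)$ for $1\le j\le M$ take $\softO(n^2HM)$ operations. By Theorem~\ref{thm:dense}, their determinants take $\softO((n^\omega+n^r)HM)$. Interpolating $\Det(\tilde A)$ and setting $t=(1,\dots,1)$ takes $\softO(n^rHM)$. The total is $\softO((n^{\omega-r}+1)N)$.

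For $\Gamma$ large enough, all the requirements on the random choices hold together with probability at least $7/8$. Stopping at eight times the expected cost leaves an error probability of at most $1/4$.
\end{proof}

\subsection{Limitations of the Measure $N$}

The determinant may have far fewer than $N$ terms, through cancellation or because the entries of a row have very different supports. In such cases some overhead appears to be unavoidable.

\begin{thm}\label{thm:seth}
Assume the Strong Exponential Time Hypothesis for randomised algorithms. There are no constants $0<\epsilon<1$ and $e\ge1$ with the following property. For every fixed $m$, the determinant of an $n\times n$ matrix over $\mathbb F_p[x_1,\dots,x_m]$ can be computed in $\bigO\bigl((n^{1-\epsilon}T+T_0^{\,e})\log^{\bigO(1)}(pnD)\bigr)$ bit operations, where the prime $p$ is part of the input, the matrix has $T_0$ terms in all, and its determinant has $T$ terms.
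\end{thm}

\begin{proof}
Take $m+1$ sets of $q$ vectors in $\{0,1\}^k$, with $k=\lceil\log_2^2q\rceil$. We ask if one vector can be chosen from each so that their coordinatewise product is zero. Under the hypothesis, this cannot be decided in time $\bigO(q^{m+1-\eta})$ for any $\eta>0$ \cite{Wil05,VW18}.

Choose a prime $q<p\le2q$. For $i\le m$, let $w_{i,l}(x_i)$ have degree less than $q$, and take at $j\in\{1,\dots,q\}$ the value of bit $l$ of the $j$th vector of set $i$. With $y$ running over the last set, put
\[
f=\sum_y\ \prod_{l=1}^k\Bigl(1-y_l\prod_{i=1}^mw_{i,l}(x_i)\Bigr).
\]
The answer is yes exactly when $f$ is non zero somewhere on $\{1,\dots,q\}^m$. Now $f$ is a formula of size $\bigO(kq)$ in the $w_{i,l}$. So it is the determinant of a matrix of size $n=\bigO(kq)$, with $\bigO(kq)$ non zero entries, each a constant or some $w_{i,l}$ \cite{Val79}. Thus $T_0=\bigO(kq^2)$. Since $f$ has degree less than $kq$ in each variable, $T\le(kq)^m$, and $f$ can be evaluated on the grid in time $q^{m+o(1)}$. The total time is $q^{m+1-\epsilon+o(1)}+q^{2e+o(1)}$, a contradiction for $m\ge2e$.
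\end{proof}

\section{Other methods}

When the support is a full box in a fixed number of variables, Kronecker substitution followed by \cite{ZLS15} already inverts in softly optimal time. For sparse supports the range of degrees after that substitution can be far larger than $N$, and randomised substitutions \cite{AR14} do not prevent this. Reducing the exponents modulo a prime shortens the range, but in general leaves the entries with the same degree as the determinant. The saving in (T3) is then lost. Rounding keeps the ratio between these degrees.

For multiplication, algorithms that are softly linear in the size of a sumset are known \cite{AR15,BFN22}, as is a reduction from the sparse to the dense case for non negative coefficients \cite{BFN21}. Multiplication has only two factors, so the ratio of degrees does not arise there.

Villard \cite{Vil26} computes the adjugate over any commutative ring in $\bigO(n^\omega)$ ring operations, with no divisions. This disposes of the gcds and exact divisions that concerned Tonks. It counts ring operations, however, and charging $\softO(N)$ for each would only return $\softO(n^\omega N)$.

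The closest relative of Theorem~\ref{thm:fibres} that we know is the theorem of Tao and Vu \cite{TV08} that iterated sumsets of polynomial growth are comparable to generalised arithmetic progressions. Its constants depend on the exponent of growth. We extract at most three directions, which lets us treat different summands and any rate of growth, with a polylogarithmic loss and a fast search. The use of nearly integral linear forms, distinct subset sums and the Fej\'er kernel is standard in that subject.

\section{Conclusions and Further Questions}

A non singular matrix of sparse polynomials, with any row supports, can be inverted in a number of field operations softly linear in the generic size of the answer, plus one inversion of a constant matrix. With a common support of dimension at least three, the determinant alone is softly linear in its own generic size. Fast matrix multiplication plays no part in either bound once every row support has two elements: both then hold with $\omega=3$.

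We leave the following open.
\begin{itemize}
\item Whether inversion can be made softly optimal for useful classes of supports prescribed entry by entry. Theorem~\ref{thm:seth} concerns only the determinant, and the inverse has $n^2$ entries over which to spread the work.
\item The cost of the determinant alone for different row supports. For non singular matrices with $N\ge n$, it lies between $N$ and $\softO(n^2N)$.
\item Whether the randomness can be removed. The analysis of the exponents is already deterministic.
\item Whether the method can be made practical. The powers of $L$ in our analysis are large, and we have not tried to reduce them. Correctness only needs $X_v$ to contain the right sums, so an implementation is free to use other thresholds in Algorithm~\ref{alg:round}.
\end{itemize}

\end{document}
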